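\documentclass[lettersize,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{definition}{\bf Definition}
\newtheorem{remark}{\bf Remark}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ach}{\textnormal{ach}}
\newcommand{\cyc}{\textnormal{2-cyc}}

\begin{document}

\title{On Coded Distributed Computing for Ring Networks:\\ A Short Proof by Sliding Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study coded distributed computing on a ring of $\sN$ nodes with an integer computation load $r$ and a broadcast distance $1\le d\le\lfloor\sN/2\rfloor$. For independent uniform intermediate values, Huang, Cheng, Wan, Sun, and Wu showed that the optimal all-gather communication load lies between $\frac{\sN-r}{2d}$ and $\lceil\frac{\sN-r}{2d}\rceil$. We give a short proof of this theorem. Starting from the cyclic file placement, every node repeatedly broadcasts the sum of all the values it knows. The sets known to adjacent nodes differ in one element, so a receiver recovers everything its neighbors know, one neighbor after another. The argument has no case distinctions and works over every finite field. The same decoding step handles all-to-all computing under the cyclic placement, where one scheme replaces three. When intermediate values can be halved, this scheme attains the all-to-all load in the revised paper of Huang \emph{et al.}, and its load is strictly smaller if $r\ge2$ and $d\ge2r-1$.
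\end{abstract}

\section{Introduction}

In distributed computing, moving intermediate values (IVs) between nodes can cost more than producing them. Li, Maddah-Ali, Yu, and Avestimehr \cite{li} determined how far repeated computation and coding reduce this cost when all nodes share a broadcast link. On a ring a broadcast reaches only nearby nodes, so the IVs must also be relayed.

Huang, Cheng, Wan, Sun, and Wu \cite{huang} studied a ring of $\sN$ nodes in which a file is mapped by $r$ nodes on average and a broadcast travels $d$ positions in each direction. Their main theorem concerns \emph{all-gather} computing, where all nodes want all IVs. It places the optimal normalized communication load (NCL), over all file placements, between $\frac{\sN-r}{2d}$ and $\lceil\frac{\sN-r}{2d}\rceil$. They also gave an asymptotically optimal scheme under the cyclic placement for \emph{all-to-all} computing, where each IV has a single destination.\footnote{Our descriptions of their proofs refer to the text \cite{huang}. A later revision \cite{revised} refines several statements. We use only its statements, and only for comparison.}

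Their schemes use reverse carpooling \cite{effros}, in which a node adds two packets that travel in opposite directions. This extends the codes known for $r=d=1$ \cite{fragouli,kokalj}. One must then check that each receiver can cancel one of the two packets, and the reason changes with the parameters. The all-gather proof has three decoding arguments: the first transmission with $d<r$, the first transmission with $d\ge r$, and the later transmissions. The all-to-all proof has separate constructions for $d=1$, for $1<d\le2(r-1)$, and for $d\ge2r-1$.

We use a different code, for which these distinctions do not arise. The contributions are as follows.
\begin{itemize}
\item For all-gather computing, each node broadcasts the sum of \emph{all} the IVs it knows. Under the cyclic placement, the next node knows just one further IV, and its sum reveals that IV. The receiver now knows whatever that node knows, and can repeat the argument with the node beyond it. One broadcast per node thus turns the cyclic placement of load $r$ into one of load $r+2d$, until every node knows everything. Together with a counting bound, this proves \cite[Theorem~1]{huang} for all $\sN$, $r$, and $d$.
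\item For all-to-all computing under the cyclic placement, one preliminary broadcast per round reduces the decoding to that of all-gather. This gives a single scheme for all $r$ and $d$. If IVs can be halved, its NCL never exceeds that of \cite[Theorem~5]{revised}, and it is smaller when $r\ge2$ and $d\ge2r-1$.
\end{itemize}

The ingredients have precedents. Recovering one missing element from a sum is single-parity decoding, and is the simplest case of set reconciliation \cite{minsky}. Sums over consecutive messages, decoded successively, occur in index coding \cite{vaddi}. Sending a combination of everything one knows, with random coefficients, is the rule of algebraic gossip; see \cite{haeupler}. From \cite{huang} we keep the cyclic placement, the near-to-far decoding order of its first transmission, and the division of all-to-all traffic into rounds by distance, with a halved last round. The lower bounds are the cut-set arguments of \cite{fragouli,huang}, written as counts, and we claim no novelty for them. Courtade and Wesel \cite{courtade} characterized the feasible all-gather schedules on arbitrary graphs, using the multicast max-flow min-cut theorem over a large field. We do not need that theorem or any other cited result. The recent papers \cite{zhou,munim} treat the different task of all-reduce on rings.

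Section~\ref{sec:model} gives the model and the decoding lemma, and Section~\ref{sec:results} states the results. Sections~\ref{sec:gather} and~\ref{sec:all} describe the two schemes, and Section~\ref{sec:end} concludes. The lower bounds are proved in the appendices. The proof of the main theorem consists of Lemma~\ref{lem:slide}, Section~\ref{sec:gather-general}, and Appendix~\ref{app:gather}.

\emph{Notation}: We write $[k]=\{1,\ldots,k\}$, and $[a,b]$ for the integers from $a$ to $b$. For a set $\cW$ of integers, $i+\cW$ is its translate by $i$. Indices of nodes, files, and IVs range over $\mathbb Z$ and are read modulo $\sN$.

\section{Problem Formulation}\label{sec:model}

\subsection{System Model}

We use the model of \cite{huang}. There are $\sN$ nodes $n_1,\ldots,n_\sN$ on a ring and $\sN$ files $w_1,\ldots,w_\sN$. A broadcast of $n_i$ is heard by the nodes $n_h$ with $0<|h-i|\le d$, where $d\in[\lfloor\sN/2\rfloor]$. Node $n_i$ stores a set $\cM_i$ of files and computes their IVs, each an element of $\mathbb F_q^{\sB}$.

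\begin{definition}[Computation Load]
The computation load of a placement is $r=\frac1\sN\sum_{i\in[\sN]}|\cM_i|$. For $r\in[\sN]$, the \emph{cyclic placement} is $\cM_i=\{w_i,\ldots,w_{i+r-1}\}$.
\end{definition}

\subsubsection{All-Gather} File $w_f$ has one IV $V_f$, and every node wants $V_1,\ldots,V_\sN$.

\subsubsection{All-to-All} File $w_f$ has $\sN$ IVs $v_f^1,\ldots,v_f^\sN$, and node $n_i$ wants $v_1^i,\ldots,v_\sN^i$.

At each clock tick, every node broadcasts a string over $\mathbb F_q$ of prescribed length, computed from its own IVs and what it has heard at earlier ticks. At the end, every node must decode the IVs it wants without error. For the lower bounds the IVs are independent and uniform, as in \cite{huang,revised}, so that every combination of values occurs. The schemes do not need this assumption.

\begin{definition}[Normalized Communication Load]
If $n_i$ broadcasts $L_i$ field symbols in total, the NCL is $\sT=\frac{1}{\sN\sB}\sum_{i\in[\sN]}L_i$. Its infimum over IV lengths, placements of load $r$, and schemes is $\sT_1^\star(r,d)$ for all-gather and $\sT_2^\star(r,d)$ for all-to-all. The all-to-all infimum under the cyclic placement is $\sT_{\cyc}^\star(r,d)$.
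\end{definition}

\subsection{Preliminary}

Both schemes are decoded by the following observation.

\begin{lemma}[Sliding Sums]\label{lem:slide}
Let $(z_k)_{k\in\mathbb Z}$ be a sequence in an abelian group, let $\cW=[a,b]$ with $a\le b$, and put $S_h=\sum_{k\in h+\cW}z_k$. For every $i$, the entries on $i+\cW$ and the sums $S_h$ with $0<|h-i|\le d$ determine the entries on $i+[a-d,b+d]$.
\end{lemma}
\begin{proof}
Shifting a window by one position brings in exactly one new index. If the entries on the old window are known, the sum over the new window gives the new entry by subtraction. Starting from $i+\cW$, shift $d$ times to the right. Starting again from $i+\cW$, shift $d$ times to the left.
\end{proof}

\section{Main Results}\label{sec:results}

Throughout, $r\in[\sN]$, $d\in[\lfloor\sN/2\rfloor]$, and the field is arbitrary. We begin with the main theorem.

\begin{theorem}[{\cite[Theorem~1]{huang}}]\label{thm:gather}
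For all-gather computing with any IV length $\sB$, the NCL
\begin{equation}\label{eq:gather-ach}
\sT_1^{\ach}(r,d)=\left\lceil\frac{\sN-r}{2d}\right\rceil
\end{equation}
is achievable, and every scheme under every placement of load $r$ has
\begin{equation}\label{eq:gather-lb}
\sT\ge\frac{\sN-r}{2d}.
\end{equation}
Hence $\sT_1^{\ach}-\sT_1^\star<1$, and $\sT_1^{\ach}=\sT_1^\star$ if $2d$ divides $\sN-r$. Moreover, $\sT_1^{\ach}/\sT_1^\star\to1$ as $(\sN-r)/d\to\infty$, and in particular as $\sN/d\to\infty$ with $r$ fixed.
\end{theorem}
\begin{proof}
Section~\ref{sec:gather-general} proves \eqref{eq:gather-ach}, and Appendix~\ref{app:gather} proves \eqref{eq:gather-lb}. The other claims follow by comparing the two bounds, whose ratio is less than $1+\frac{2d}{\sN-r}$ for $r<\sN$.
\end{proof}

For all-to-all computing, put
\[
c=\min\{d,r-1\},\qquad \tau(j)=1+\left\lceil\frac{j-c}{d}\right\rceil\quad(j\ge1).
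\]
Since $c\le d$, we have $\tau(j)\ge1$.

\begin{theorem}\label{thm:all}
For all-to-all computing under the cyclic placement, the NCL
\begin{equation}\label{eq:all-ach}
\sT_{\cyc}^{\ach}(r,d)=\frac12\sum_{u=1}^{\sN-r}\tau\big(\lceil u/2\rceil\big)
\end{equation}
is achievable if $\sN-r$ or $\sB$ is even. With no parity assumption, $\sum_{j=1}^{\lceil(\sN-r)/2\rceil}\tau(j)$ is achievable.
\end{theorem}
\begin{proof}
The scheme is given in Section~\ref{sec:all-general}.
\end{proof}

The corresponding lower bounds are \cite[Theorems~3 and~4]{huang}. We state them with the sharper denominator of \cite{revised}, where the exact result for $d=1$ also appears.

\begin{theorem}\label{thm:all-lb}
For all-to-all computing and every $s\in[\sN-1]$,
\begin{equation}\label{eq:all-lb}
\sT_{\cyc}^\star(r,d)\ge\frac{s(\sN-s-r+1)}{\min\{2d,\sN-s\}},\qquad
\sT_2^\star(r,d)\ge\frac{s(\sN-sr)}{\min\{2d,\sN-s\}}.
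\end{equation}
Consequently, for $r<\sN$, the ratio $\sT_{\cyc}^{\ach}/\sT_{\cyc}^\star$ is less than $1+\frac{8d}{\sN-r}$, and it equals $1$ if $d=1$ and $r\ge2$.
\end{theorem}
\begin{proof}
The argument is in Appendix~\ref{app:all}.
\end{proof}

\begin{remark}[Comparison of the all-to-all loads]
Let $G(x)=\frac12\sum_{u=1}^{x}\lceil\frac{u}{2d}\rceil$, with $G(x)=0$ for $x\le0$. For $x\ge0$ and $b=x\bmod 2d$, this equals $\frac{x^2}{8d}+\frac x4+\frac{b(2d-b)}{8d}$. In the present normalization, the load of \cite[Theorem~5]{revised} is therefore
\[
\begin{cases}
G(\sN-r), & d\le r-1,\\
\frac{\sN-r}{2}+G(\sN-3r+2), & r-1<d\le2(r-1),\\
\frac{\sN-r}{2}+G(\sN-r), & d\ge2r-1.
\end{cases}
\]
Since $\tau(\lceil u/2\rceil)=1+\lceil\frac{u-2c}{2d}\rceil$, the load \eqref{eq:all-ach} is $\frac{\sN-r}{2}+G(\sN-r-2c)$, which is $G(\sN-r)$ when $c=d$. It agrees with the first two lines, and with the third when $r=1$. It is strictly below the third when $r\ge2$.
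\end{remark}

\begin{remark}
We compare with the revision because two of the closed forms printed in \cite[Theorem~2]{huang} have incorrect remainder terms. At $(\sN,r,d)=(8,2,4)$ and $(6,2,2)$ they give $3$ and $1$, while \eqref{eq:all-lb} with $s=5$ and $s=3$ requires at least $10/3$ and $2$. The transmission counts from which they were derived in \cite[Section~V]{huang} are all at least $\sum_j\tau(j)$, so Theorem~\ref{thm:all} covers those counts. We do not treat the separate result \cite[Theorem~5]{huang} on non-cyclic placements with $d=1$ and $r\ge\sN/2$.
\end{remark}

\section{Coded Transmission for All-Gather Computing}\label{sec:gather}

\subsection{An Illustrative Example}

Take $\sN=10$ and $r=d=2$, and follow node $n_1$, which holds $V_1$ and $V_2$. At the first tick each $n_h$ sends $V_h+V_{h+1}$. Reading the messages of $n_2$ and $n_3$ in this order, $n_1$ obtains $V_3$ and $V_4$. Those of $n_{10}$ and $n_9$ give $V_{10}$ and $V_9$. Every node now knows six IVs, and at the second tick $n_h$ sends their sum $V_{h-2}+\cdots+V_{h+3}$. The same four neighbors, read in the same order, supply $V_5$, $V_6$, $V_8$, and $V_7$. The NCL is $2$, which meets \eqref{eq:gather-lb}.

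\subsection{General Scheme}\label{sec:gather-general}

Use the cyclic placement, and let $\cW_t=[-td,\,r-1+td]$. We claim that after $t$ ticks every node $n_i$ knows $V_k$ for all $k\in i+\cW_t$. For $t=0$ this is the placement. Given the claim for $t$, each node $n_h$ broadcasts
\[
X_h^{(t+1)}=\sum_{k\in h+\cW_t}V_k ,
\]
and Lemma~\ref{lem:slide} gives the claim for $t+1$. The window $i+\cW_t$ has $r+2dt$ consecutive indices, so it contains every residue modulo $\sN$ at $t=\lceil\frac{\sN-r}{2d}\rceil$. Each tick adds $1$ to the NCL. This proves \eqref{eq:gather-ach}.\hfill$\square$

\section{Coded Transmission for All-to-All Computing}\label{sec:all}

Under the cyclic placement, $n_i$ lacks $\sN-r$ consecutive files. We deliver their IVs from both ends: in round $j\in[\lceil\frac{\sN-r}{2}\rceil]$, node $n_i$ obtains $v_{i-j}^i$ and $v_{i+r-1+j}^i$. Fix $j$, and write
\[
P_k=v_k^{k+j},\qquad Q_k=v_{k+r-1}^{k-j},\qquad D_k=P_k-Q_k .
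\]
Node $n_i$ holds $P_k$ for $k\in[i,i+r-1]$ and $Q_k$ for $k\in[i-r+1,i]$. It wants $P_{i-j}$ and $Q_{i+j}$. The idea is that a node which knows $D_k$ can exchange $P_k$ and $Q_k$ in any sum it hears, and so can treat the two sequences as one.

\subsection{An Illustrative Example}

Take $\sN=10$, $r=2$, $d=3$, and $j=4$. Node $n_5$ holds $P_5,P_6,Q_4,Q_5$ and wants $P_1$ and $Q_9$. First every $n_h$ sends $D_h$. Then $n_5$ knows $D_2,\ldots,D_8$, and hence $P_4$ and $Q_6$. Next every $n_h$ sends $X_h=P_{h-1}+P_h+Q_{h+1}$, and $n_5$ computes
\begin{align*}
X_4+D_5&=P_3+P_4+P_5, & X_6-D_6&=P_5+Q_6+Q_7,\\
X_3+D_4&=P_2+P_3+P_4, & X_7-D_6-D_7&=Q_6+Q_7+Q_8,\\
X_2+D_3&=P_1+P_2+P_3, & X_8-D_7-D_8&=Q_7+Q_8+Q_9.
\end{align*}
These are sliding sums of the single sequence $P_1,\ldots,P_5,Q_6,\ldots,Q_9$. Reading the two columns downward gives $P_1$ and $Q_9$. The four rounds cost $1+2+2+2=7$, whereas the load of \cite[Theorem~5]{revised} is $9$.

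\subsection{General Scheme}\label{sec:all-general}

Associate with $n_i$ the sequence
\[
Z_k^i=\begin{cases}P_k,&k\le i,\\ Q_k,&k>i.\end{cases}
\]
We claim that after $1+t$ ticks of the round, every $n_i$ knows $Z_k^i$ for $|k-i|\le c+td$.

At the first tick each $n_h$ broadcasts $D_h$. Node $n_i$ then knows $D_k$ for $|k-i|\le d$. For $|k-i|\le c$ it also holds one of $P_k$ and $Q_k$, and so learns both. This proves the claim for $t=0$.

Given the claim for $t$, each $n_h$ broadcasts
\[
\sum_{|k-h|\le c+td}Z_k^h .
\]
This depends only on $h$ modulo $\sN$, because $Z_{k+\sN}^{h+\sN}=Z_k^h$. Consider a receiver $n_i$ with $0<|h-i|\le d$. The difference $Z_k^h-Z_k^i$ is $\pm D_k$ if $\min\{h,i\}<k\le\max\{h,i\}$ and is zero otherwise, so $n_i$ knows it for every $k$. Subtracting these differences turns the broadcast of $n_h$ into $\sum_{|k-h|\le c+td}Z_k^i$. Lemma~\ref{lem:slide}, applied to the sequence $Z^i$, gives the claim for $t+1$.

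After $\tau(j)$ ticks, $n_i$ knows $Z_{i-j}^i=P_{i-j}$ and $Z_{i+j}^i=Q_{i+j}$, as required. The NCL of all rounds is $\sum_{j=1}^{\lceil(\sN-r)/2\rceil}\tau(j)$, which is \eqref{eq:all-ach} if $\sN-r$ is even. If $\sN-r$ is odd, the last round has $2j+r-1=\sN$, so $P_{i-j}$ and $Q_{i+j}$ are the same IV. For even $\sB$, run that round with only the first half of each $P_k$ and the second half of each $Q_k$. Its cost drops to $\tau(j)/2$, which gives \eqref{eq:all-ach} again.\hfill$\square$

\section{Concluding Remarks and Future Directions}\label{sec:end}

Under the cyclic placement, one sum from each neighbor conveys everything that the neighbors know. This observation and a count prove the all-gather theorem of \cite{huang}. Applied to a spliced sequence, the same observation gives the all-to-all scheme. For $d\ge2$, the all-to-all bounds above do not in general determine the exact NCL under the cyclic placement. For arbitrary placements, with $r$ and $d$ fixed and $\sN$ large, they leave the same factor of about $r$ as in \cite{huang}.

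\appendices

\section{A Lower Bound on NCL for All-Gather Computing}\label{app:gather}

Fix the IVs that $n_i$ computes itself. The others can take $q^{(\sN-|\cM_i|)\sB}$ joint values, and what $n_i$ hears must distinguish them all. Therefore
\[
\sum_{0<|h-i|\le d}L_h\ge(\sN-|\cM_i|)\sB .
\]
Summing over $i\in[\sN]$ gives $2d\sum_{h\in[\sN]}L_h\ge\sN(\sN-r)\sB$, which is \eqref{eq:gather-lb}.\hfill$\square$

\section{A Lower Bound on NCL for All-to-All Computing}\label{app:all}

Let $\cA$ be a set of $s$ consecutive nodes, and let $\partial\cA$ be the set of nodes outside $\cA$ within distance $d$ of it. Then $|\partial\cA|=\delta$, where $\delta=\min\{2d,\sN-s\}$. Let $m_\cA$ be the number of files stored nowhere in $\cA$. The nodes of $\cA$ want $s\,m_\cA$ IVs of these files. Fix all other IVs. By induction on the ticks, the broadcasts of $\partial\cA$ determine everything sent and heard in $\cA$, and hence determine the wanted IVs. Thus
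\[
\sum_{n_h\in\partial\cA}L_h\ge s\,m_\cA\,\sB .
\]
Over the $\sN$ rotations of $\cA$, each node lies in $\partial\cA$ exactly $\delta$ times. Averaging gives $\delta\,\sT\ge s\,\overline m$, where $\overline m$ is the mean of $m_\cA$. Under the cyclic placement, $m_\cA\ge\sN-(s+r-1)$. Under any placement, $m_\cA\ge\sN-\sum_{n_i\in\cA}|\cM_i|$, so $\overline m\ge\sN-sr$. This proves \eqref{eq:all-lb}.

Now let $x=\sN-r\ge1$ and $s=\lceil x/2\rceil$. Then $s(x+1-s)=\sum_{u=1}^x\lceil u/2\rceil$, and so
\[
\sT_{\cyc}^\star(r,d)\ge\frac12\sum_{u=1}^{x}\frac{\lceil u/2\rceil}{d}\ge\frac{x^2}{8d}.
\]
Compare the middle expression with \eqref{eq:all-ach} term by term. Since $\tau(j)<j/d+2$, we get $\sT_{\cyc}^{\ach}-\sT_{\cyc}^\star<x$, and the ratio is less than $1+8d/x$. If $d=1$ and $r\ge2$, then $\tau(j)=j$ and the two sums coincide.\hfill$\square$

\begin{thebibliography}{12}

\bibitem{li}
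S.~Li, M.~A. Maddah-Ali, Q.~Yu, and A.~S. Avestimehr, ``A fundamental tradeoff between computation and communication in distributed computing,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~1, pp. 109--128, 2018.

\bibitem{huang}
Z.~Huang, M.~Cheng, K.~Wan, Q.~T. Sun, and Y.~Wu, ``On the optimality of coded distributed computing for ring networks,'' arXiv:2507.00091, first posted July 2025. Cited in the version whose Theorem~1 contains both all-gather bounds.

\bibitem{revised}
Z.~Huang, M.~Cheng, K.~Wan, Q.~T. Sun, and Y.~Wu, later revision of arXiv:2507.00091, in which the all-gather bounds are Theorems~1 and~4 and the all-to-all loads are divided by a further factor of $\sN$.

\bibitem{effros}
M.~Effros, T.~Ho, and S.~Kim, ``A tiling approach to network code design for wireless networks,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2006.

\bibitem{fragouli}
C.~Fragouli, J.~Widmer, and J.-Y. Le~Boudec, ``Efficient broadcasting using network coding,'' \emph{IEEE/ACM Trans. Netw.}, vol.~16, no.~2, pp. 450--463, 2008.

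\bibitem{kokalj}
S.~Kokalj-Filipovic, P.~Spasojevic, and E.~Soljanin, ``Doped fountain coding for minimum delay data collection in circular networks,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~27, no.~5, pp. 673--684, 2009.

\bibitem{minsky}
Y.~Minsky, A.~Trachtenberg, and R.~Zippel, ``Set reconciliation with nearly optimal communication complexity,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, no.~9, pp. 2213--2218, 2003.

\bibitem{vaddi}
M.~B. Vaddi and B.~S. Rajan, ``Reduced dimensional optimal vector linear index codes for index coding problems with symmetric neighboring and consecutive side-information,'' arXiv:1801.00406, 2018.

\bibitem{haeupler}
B.~Haeupler, ``Analyzing network coding gossip made easy,'' arXiv:1010.0558, 2010.

\bibitem{courtade}
T.~A. Courtade and R.~D. Wesel, ``Coded cooperative data exchange in multihop networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~2, pp. 1136--1158, 2014.

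\bibitem{zhou}
Y.~Zhou and H.~Sun, ``On the computation rate of All-Reduce,'' arXiv:2602.22482, 2026.

\bibitem{munim}
S.~Munim and A.~Ramamoorthy, ``Communication-efficient distributed training via ring-based coded approximate All-Reduce,'' arXiv:2609.23898, 2026.

\end{thebibliography}

\end{document}
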